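# When Can Adaptive Prompt Selection Help? A Sharp Threshold for Comparing Closely Matched Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Human comparisons of large language models (LLMs) are expensive, and prompts differ in which model they favor. Basu Roy Chowdhury et al. (2026) turn this heterogeneity into a faster sequential test, using an oracle or a predictor for each prompt's preference probability. In this work, we ask how much any procedure can gain. We consider binary judgments on a random pool of $N$ prompts, in the limit where the win-rate gap and the error probability vanish and uniform sampling needs $rN$ judgments.

Our contribution is twofold. First, when no predictor is available, we find the optimal cost, including its leading constant, whenever it is below $2N$. A procedure that fixes its prompts in advance attains it. Second, we show that the threshold $2N$ is sharp. For every $s>2$, there are pools on which non-adaptive procedures need $s$ judgments per prompt and an adaptive one needs fewer than $\min\{s,2+\log_2 s\}$. It follows that, without a predictor, the oracle cost of Basu Roy Chowdhury et al. is unattainable for $r<1$, matched at $r=1$, and beaten for some $r>1$. We also find the optimal cost with a finite-valued predictor, provided the optimal allocation exhausts none of its classes.

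## 1 Introduction

Ranking LLMs from human feedback comes down to deciding, for one pair of models at a time, which has the higher win rate on a pool of prompts. Close pairs are the expensive ones. If the win rate is $1/2+d$ and the error tolerance is $\alpha$, a sequential test with uniformly sampled prompts needs about
$$n_0=\frac{\log(1/\alpha)}{2d^2}$$
judgments. Basu Roy Chowdhury et al. (2026) reduce this cost by selecting prompts adaptively. With an oracle for the preference probabilities, their leading cost for a close pair is $n_0/(1+v)$, where $v$ is four times the variance of these probabilities across prompts. They analyze one family of tests. This leaves open how far the cost can be reduced, and how much of the reduction requires the oracle or the adaptivity.

In this work, we study these questions when the pool size $N$ is comparable to $n_0$. A procedure then sees only a few judgments of a typical prompt, so it cannot estimate most preference probabilities accurately. It can still react to what it sees, for example by returning to prompts on which annotators disagreed. We show that, without a predictor, no such strategy improves the leading cost until the budget exceeds two judgments per prompt. This holds separately for every distribution of preferences with $0<v<1$. Writing $r=n_0/N$, the optimal number of judgments per prompt in this range is
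$$
c^\star=\begin{cases}
\dfrac{r}{1+vr}, & (1-v)r\le 1,\\[3mm]
1+\dfrac{1+v}{1-v}\left(\dfrac{r}{1+vr}-1\right), & 1\le(1-v)r<2.
\end{cases}\tag{1}
$$

All our cost statements are first-order limits as $d,\alpha\to0$, for randomly drawn pools. Error control is required on every pool. Our contributions are as follows:

- We prove that, with binary judgments and no predictor, no adaptive procedure improves on Eq. 1. A non-adaptive procedure that knows only $N$ and $\alpha$ attains it (Theorem 3.1).
- We construct pools on which adaptivity helps at any budget above $2N$, with an exponential gap at large budgets (Theorem 3.2). If ties are allowed, it can help at arbitrarily small budgets (Proposition 3.1).
- We prove a lower bound for procedures that use a finite-valued predictor, and match it when no predictor class is exhausted (Theorem 3.3).
- We determine when, within the range of Eq. 1, the oracle cost $n_0/(1+v)$ is attainable without a predictor (Corollary 4.1).

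## 2 Background

In this section, we review the closest work on active evaluation, sequential design, repeated labeling and survey sampling.

**Active Evaluation.** Basu Roy Chowdhury et al. (2026) and Hsu and Shekhar (2026) select prompts to maximize the growth of an e-process. Zhou et al. (2026) characterize the growth-optimal design when an LLM judge is available. Their matching lower bound covers tests that draw with replacement and are valid over a class of processes larger than the class of null pools. Each prompt has one fixed label in their model. Lee (2026) shows that proportional allocation is minimax optimal, up to constants, against the null in which every prompt is a fair coin. Our lower bounds allow arbitrary selection rules and fresh repeated judgments, assume validity only on actual pools, and give the leading constant for each preference distribution.

**Sequential Design.** For a fixed pool and $\alpha\to0$, our problem is an instance of sequential design (Chernoff, 1959; Garivier and Kaufmann, 2016). Juneja and Krishnasamy (2019) find its optimal rate, viewing it as half-space identification in a bandit. In that limit the number of judgments per prompt diverges, so learning the preferences has negligible cost. We keep the average number of judgments per prompt bounded.

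**Repeated Labels.** Dorner and Hardt (2024) show that one label per item beats majority voting for comparing classifiers at large budgets. Lee and Valiant (2021) show that adaptive relabeling helps in estimating the fraction of positive coins under a gap assumption. Both assume an unlimited supply of items. Han et al. (2026) find a threshold of two queries per question in a different problem, that of improving on a single-query predictor at every instance. Their argument bounds the degree of a polynomial. We instead have to exclude improvement at one instance by procedures that may be slow everywhere else.

**Survey Sampling.** The estimators that attain our bounds are classical. They use inverse-variance weights for two-stage samples, the finite-population correction and Neyman allocation (Neyman, 1934; Cochran, 1977; see also Zrnic and Candès, 2024). Godambe and Joshi (1965) bound the expected variance of design-unbiased estimators with one observation per unit. Our contribution is the converse for adaptive tests with repeated judgments. It uses the idea of a least favorable submodel (Stein, 1956) and a splitting device like that of Nummelin (1978).

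## 3 Optimal Pairwise Evaluation on a Finite Pool

We first construct a non-adaptive evaluator and show that it is optimal below two judgments per prompt. We then turn to larger budgets, ties and predictors.

**Problem Setup.** Prompt $x\in\{1,\dots,N\}$ has an unknown preference probability $\pi_x\in[0,1]$. Each judgment of $x$ is an independent Bernoulli$(\pi_x)$ variable $Y$, where $Y=1$ favors the first model. We call $2Y-1$ its **sign**. The first model is better if the **pool win rate** $\bar\pi=N^{-1}\sum_x\pi_x$ exceeds $1/2$.

A procedure selects prompts using past judgments and a random seed. It stops after $\tau$ judgments and names a winner. It is **valid** if, for every $\pi\in[0,1]^N$ with $\bar\pi\ne1/2$, it names the inferior model with probability at most $\alpha$. This is the guarantee of Basu Roy Chowdhury et al. (2026, Lemma 3.1) for a uniform target distribution. A procedure is **non-adaptive** if its sequence of prompts depends only on the seed. Its stopping time and verdict may still depend on the judgments.

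We measure cost on a pool whose preferences are drawn independently from a law $F$ with mean $1/2+d$, where $d>0$. We consider any sequence of problems $(N,\alpha,F)$ with
$$
\alpha\to0,\qquad d\to0,\qquad \frac{B}{2d^2N}\to r\in(0,\infty),\qquad\text{where }B=\log(1/\alpha).\tag{2}
$$
No relation between the rates of $\alpha$ and $d$ is assumed. Note that $Nd^2=\Theta(B)\to\infty$ and $B=o(N)$. A budget $c$ is **achievable** if some sequence of valid procedures has $\mathbb P(\tau\le cN)\to1$. These procedures may be tuned to $F$.

### 3.1 Evaluation Without a Predictor

Suppose that $4\operatorname{Var}_F(\pi)\to v$. Then $v$ is the limiting correlation between two judgments of the same random prompt. The average of their signs has variance $(1+v)/2$, so the second judgment adds $(1-v)/(1+v)$ times the precision of the first. Spreading $c\le2$ judgments per prompt as evenly as possible therefore gives precision
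$$
I_v(c)=\min\Big\{c,\ 1+\frac{1-v}{1+v}(c-1)\Big\}\tag{3}
$$
per prompt. We use Eq. 3 to define $I_v(c)$ for all $c>0$.

**The two-pass evaluator.** Set $J=\lceil B\rceil$, $L=\log((2J+3)/\alpha)$, $n_p=\lceil\sqrt{NL}\rceil$ and $\varepsilon=\sqrt{2L/n_p}$.

1. Draw $n_p$ pilot prompts uniformly with replacement and judge each twice. Let $\widehat v$ be the average product of the two signs, clipped to $[0,1]$.
2. Draw independent uniform variables $U_x\in(0,1)$. For $c=1/J,2/J,\dots,2$, collect judgments until each prompt $x$ has $K_x=\lceil c-U_x\rceil$ of them, not counting the pilot.
3. At each such checkpoint, let $T_x$ be the sum of the signs of prompt $x$, divided by $1+\widehat v$ if $K_x=2$. With $\widehat I=I_{\widehat v}(c)$, stop and name the model favored by $\sum_xT_x$ if
$$
\Big|\sum_xT_x\Big|\ \ge\ \sqrt{2NL\big(\widehat I-\widehat v\,\widehat I^{\,2}+4\varepsilon\big)}+3L.\tag{4}
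$$
4. If no checkpoint satisfies Eq. 4, run any uniform-sampling test of level $e^{-L}$ on new judgments.

**Lemma 3.1.** *The two-pass evaluator is non-adaptive, and it is valid for every $N$ and $\alpha$.*

**Sample complexity.** Our main result says that this evaluator is optimal whenever its two passes suffice.

**Theorem 3.1 (Optimal sample cost).** *Suppose that judgments are binary, Eq. 2 holds, and $4\operatorname{Var}_F(\pi)\to v\in(0,1)$. Let $c^\star$ solve*
$$I_v(c^\star)=\frac{r}{1+vr}.$$

*(i) For every $c<c^\star$, every sequence of valid procedures satisfies $\mathbb P(\tau\le cN)\le e^{-\Omega(B)}$.*

*(ii) If $c^\star<2$, or equivalently $(1-v)r<2$, then the two-pass evaluator satisfies $\mathbb P(\tau\le cN)\to1$ for every $c>c^\star$.*

Solving for $c^\star$ gives Eq. 1. In this range, the shape of $F$ matters only through its variance.

The lower bound has two parts. We first embed $F$ in a family of laws with varying mean. In this family, every later judgment of a prompt carries at most $(1-v)/(1+v)$ times the information of the first, whatever the earlier judgments were. We then choose a member of the family, depending on the data, under which the pool appears to be just below a tie. Such pools are themselves unlikely under that member, and this produces the factor $1+vr$. Appendix B gives both parts.

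Part (i) also holds for a fixed pool presented in random order, if the pool has $o(B/\log N)$ distinct preference values. To see this, let $F$ be its empirical law. If $F$ has $k$ atoms, an independent sample reproduces its histogram with probability at least $(N+1)^{-k}=e^{-o(B)}$ (Cover and Thomas, 2006, Theorem 11.1.4). We can therefore condition on that event.

### 3.2 When Does Adaptivity Help?

The condition $(1-v)r<2$ cannot be replaced by a larger constant. For $s>2$, let $\ell$ be the integer with $2^{\ell-1}\le s<2^\ell$, and define
$$\psi(s)=\ell+2-2^\ell/s.$$

**Theorem 3.2 (The threshold is sharp).** *Let $s>2$. Then $\psi(s)<\min\{s,2+\log_2s\}$. For every $c>\psi(s)$, there is a sequence of problems as in Theorem 3.1, with $(1-v)r=s$, on which $c$ is achievable but no budget below $s$ is achievable by non-adaptive procedures.*

In these pools, most prompts always produce the same judgment, and the rest are nearly fair coins. The adaptive procedure spends extra judgments only where it has seen a disagreement.

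**Tie outcomes.** Theorem 3.1 also depends on the judgments being binary. Suppose now that $Y\in\{0,1/2,1\}$, that $\pi_x$ is the mean judgment of prompt $x$, and that validity is required on all such pools.

**Proposition 3.1.** *Let $\rho\in(0,1)$ and $0<r<2/\rho$. With ties allowed, there is a sequence of problems satisfying Eq. 2 on which every budget above $\rho r(1+\rho)/2$ is achievable, but no budget below $\rho r$ is achievable by non-adaptive procedures.*

Appendix C proves both statements.

### 3.3 Evaluation With a Predictor

A predictor with finitely many outputs divides the pool into known classes. Suppose that the number of classes is fixed, that preferences in class $g$ are drawn independently from a law $F_g$, and that $\mathbb E[\bar\pi]=1/2+d$. Suppose also that the class fractions, means and variances converge to $p_g>0$, $\mu_g\in(0,1)$ and $V_g$. Define
$$
\sigma_g=\sqrt{\mu_g(1-\mu_g)},\qquad \bar\sigma=\sum_gp_g\sigma_g,\qquad v=4\sum_gp_gV_g.
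$$
Here $v$ measures the heterogeneity that the predictor leaves unexplained.

**Theorem 3.3 (Sample cost with a predictor).** *In this setting, with binary judgments and under Eq. 2, let*
$$c_{\rm pred}=\frac{4\bar\sigma^2r}{1+vr}.$$
*For every $c<c_{\rm pred}$, every sequence of valid procedures satisfies $\mathbb P(\tau\le cN)\le e^{-\Omega(B)}$. If $c_{\rm pred}\max_g\sigma_g<\bar\sigma$, then every budget above $c_{\rm pred}$ is achievable.*

The last condition says that Neyman allocation samples less than all of each class. The procedure attaining the bound is tuned to the limiting parameters, but it remains valid if they are wrong.

## 4 Comparison With the Oracle Rate

In this section, we compare Theorem 3.1 with the leading oracle cost $B/G^\star$ of Basu Roy Chowdhury et al. (2026, Theorem 3.1). For a population with win rate $\mu=1/2+d$, their rate is
$$
G^\star=D_{\rm KL}(\mu\|1/2)+\log\mathbb E\Big[\Big(\frac{\mu}{1-\mu}\Big)^{\pi-\mu}\Big]=2d^2\big(1+4\operatorname{Var}(\pi)\big)+O(d^3).
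$$
The expansion uses $\log(\mu/(1-\mu))=4d+O(d^3)$. Their cost thus corresponds to the budget $r/(1+v)$.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1(ii), the optimal predictor-free budget $c^\star$ is at most $r/(1+v)$ if and only if*
$$r\ge1\qquad\text{and}\qquad(1-v)r^2-(1-v)(3+2v)r+2(1+v)\ge0.$$

*Proof.* Since $I_v$ is increasing, the condition is $I_v(r/(1+v))\ge r/(1+vr)$. Apply this to each branch of the minimum in Eq. 3 and clear denominators. ∎

The table reports leading costs as fractions of $n_0$.

| | $r=0.5$ | $r=1$ | $r=1.5$ | $r=2$ | Oracle cost $B/G^\star$ |
|---|---|---|---|---|---|
| $v=0.1$ | 0.952 | 0.909 | 0.915 | 0.907 | 0.909 |
| $v=0.5$ | 0.800 | 0.667 | 0.571 | 0.500 | 0.667 |

When $r<1$, reaching the oracle cost requires outside information about the prompts. At $r=1/(1-v)$, the two-pass evaluator is cheaper than the oracle by the factor $1/(1-v^2)$, which is unbounded as $v\to1$. The comparison is not monotone. For $v=0.1$, the oracle cost becomes attainable at $r=1$, ceases to be attainable near $r=1.26$, and is attainable again near $r=1.94$.

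## 5 Conclusion

For close comparisons with binary judgments on a random pool, we have found the optimal predictor-free cost below two judgments per prompt. Adaptive selection does not improve the leading cost in this range, and it can do so at every larger budget. We have also found the optimal cost with a finite-valued predictor when no class is exhausted. We do not determine the optimal cost beyond these ranges, or at a fixed gap and error tolerance.

## References

- S. Basu Roy Chowdhury, R. Kidambi, A. Dubey, A. Ahmed and Y. Alimohammadi. Sample efficient ranking of language models using pairwise comparisons. arXiv:2611.36603, 2026.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 30, 1959.
- W. G. Cochran. *Sampling Techniques*, 3rd ed. Wiley, 1977.
- T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
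- F. E. Dorner and M. Hardt. Don't label twice: Quantity beats quality when comparing binary classifiers on a budget. *ICML*, 2024.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- V. P. Godambe and V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations, I. *Ann. Math. Statist.*, 36, 1965.
- Y. Han et al. When can repeated queries dominate a single query? arXiv:2612.29194, 2026.
- C.-Y. Hsu and S. Shekhar. Efficient sequential evaluation of large language models. arXiv:2607.17409, 2026.
- S. Juneja and S. Krishnasamy. Sample complexity of partition identification using multi-armed bandits. *COLT*, 2019.
- J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.
- W. Y. Lee. How many human judgments are enough? Feasibility limits of human preference evaluation. arXiv:2601.09084, 2026.
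- J. Neyman. On the two different aspects of the representative method. *J. Roy. Statist. Soc.*, 97, 1934.
- E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 43, 1978.
- C. Stein. Efficient nonparametric testing and estimation. *Third Berkeley Symposium*, 1956.
- D. Zhou, J. Xie and Y. Liu. Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416, 2026.
- T. Zrnic and E. J. Candès. Active statistical inference. *ICML*, 2024.

## Appendix A: Analysis of the Evaluators

We use the Hoeffding, Azuma–Hoeffding and Bernstein inequalities (see Boucheron et al., 2013). Let $S$ be a sum of independent centered variables, each bounded by $b$ in absolute value, with total variance at most $\Sigma$. Bernstein's inequality gives, for $a,L>0$,
$$
\mathbb P(S\ge a)\le\exp\Big\{-\frac{a^2}{2\Sigma+2ab/3}\Big\},\qquad
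\mathbb P\big(S\ge\sqrt{2\Sigma L}+2bL/3\big)\le e^{-L}.\tag{5}
$$
Under Eq. 2, Hoeffding's inequality gives $\bar\pi=1/2+d+o_P(d)$ and
$$\mathbb P(\bar\pi\le1/2)\le e^{-2Nd^2}=e^{-\Omega(B)}.\tag{6}$$
A valid procedure therefore names the second model with probability $e^{-\Omega(B)}$.

### A.1 The two-pass evaluator

*Proof of Lemma 3.1.* The order of the prompts depends only on the seed, so the evaluator is non-adaptive.

Fix a pool and let $u=N^{-1}\sum_x(2\pi_x-1)^2$. The pilot products are independent signs with mean $u$. Hence $|\widehat v-u|\le\varepsilon$ except with probability $2e^{-L}$.

Condition on the pilot, fix a checkpoint $c$, and write $a_j=\mathbb P(K_x=j)$. Then $a_1+2a_2/(1+\widehat v)=\widehat I$. The variables $T_x$ are independent and satisfy $|T_x|\le2$, $\mathbb E[T_x]=\widehat I(2\pi_x-1)$ and
$$
\frac1N\sum_x\operatorname{Var}(T_x)=a_1+a_2\frac{2(1+u)}{(1+\widehat v)^2}-u\widehat I^{\,2}.
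$$
The right side is $4$-Lipschitz in $u$ and equals $\widehat I-\widehat v\widehat I^{\,2}\ge0$ at $u=\widehat v$. If the pilot is accurate, Eq. 5 with $b=4$ bounds the probability of a wrong verdict at this checkpoint by $e^{-L}$. The pilot, the $2J$ checkpoints and the final test contribute at most $(2J+3)e^{-L}=\alpha$ in total. ∎

*Proof of Theorem 3.1(ii).* Fix $c'\in(c^\star,\min\{c,2\})$, take checkpoints converging to $c'$, and write $I=I_v(c')$. We have $L\sim B\sim2rNd^2$, $n_p=o(N)$ and $\varepsilon\to0$. Also $\widehat v\to v$ in probability.

At these checkpoints, $\sum_xT_x=2Nd\{I+o_P(1)\}$, because its fluctuations have order $\sqrt N=o(Nd)$. The threshold in Eq. 4 is
$$2Nd\big\{\sqrt{r(I-vI^2)}+o_P(1)\big\}.$$
Since $I>r/(1+vr)$, we have $I^2>r(I-vI^2)$. With probability tending to one, the evaluator has therefore stopped by this checkpoint, which is reached after $c'N+o_P(N)$ judgments. ∎

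### A.2 Evaluators from single-prompt rules

A **rule** takes a bounded number of judgments of one prompt, possibly adaptively and at random. It returns a bounded number $T$ with $\mathbb E[T]=2\pi_x-1$ for every possible prompt. It may depend on the prompt's class, but it is fixed along the sequence of problems.

**Lemma A.1.** *Assume Eq. 2. Suppose that, averaged over the random pool, the expected number of judgments of a rule tends to $c$, and its variance given the prompt tends to $W$. If $rW<1$, then every budget above $c$ is achievable. This also holds with ties.*

*Proof.* Let $|T|\le b$, $L=\log(3/\alpha)$ and $n_p=\lceil\sqrt{NL}\rceil$. Run the rule twice on each of $n_p$ prompts drawn uniformly with replacement. Let $\widehat W$ be the average of $(T-T')^2/2$, plus $b^2\sqrt{2L/n_p}$. On any fixed pool, Hoeffding's inequality shows that $\widehat W$ is at least the average variance, except with probability $e^{-L}$.

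Now run the rule once on every prompt. Name the model favored by $\sum_xT_x$ if
$$\Big|\sum_xT_x\Big|\ge\sqrt{2NL\widehat W}+2bL.$$
Otherwise, run any test of level $e^{-L}$. This procedure is valid by Eq. 5.

On the random pool, the sum is $2Nd\{1+o_P(1)\}$ and the threshold is $2Nd\{\sqrt{rW}+o_P(1)\}$. The number of judgments taken up to this comparison is $cN+o_P(N)$. ∎

*Proof of achievability in Theorem 3.3.* Take $c$ slightly above $c_{\rm pred}$, so that $c_g=c\sigma_g/\bar\sigma\le1$ for every $g$. In class $g$, take one judgment with probability $c_g$, and let $Z$ indicate that it was taken. Return
$$T=2\mu_g-1+2Z(Y-\mu_g)/c_g.$$
This rule has limiting cost $c$ and
$$W=4\sum_gp_g\Big(\frac{\sigma_g^2}{c_g}-V_g\Big)=\frac{4\bar\sigma^2}{c}-v<\frac1r.$$
Apply Lemma A.1. ∎

## Appendix B: Analysis of the Lower Bounds

We attach to each judgment a report that contains the judgment and possibly more. The procedure does not see the extra content. Its purpose is to make the information in each step easy to bound. Appendix B.1 converts such information bounds into sample-cost bounds. Appendices B.2 and B.3 construct the reports, and Appendix B.4 completes the proofs.

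### B.1 Sample cost from information bounds

**Definition B.1 (Perturbation).** A perturbation of $F$, with constants $t_0$ and $C$, is a family $(P_t)_{|t|\le t_0}$ of joint laws for a preference probability $\pi$ and finite-valued reports $O_0,O_1,\dots$ with the following properties.

1. Under $P_0$, $\pi$ has law $F$. For $j\ge1$, the report $O_j$ contains a judgment $Y_j$. Under every $P_t$, the judgments are i.i.d. Bernoulli$(\pi)$ given $\pi$.
2. The law of $O_0$ and the support of each $P_t(O_j\in\cdot\mid O_{<j})$ do not depend on $t$.
3. The first three $t$-derivatives of $\log P_t(O_j\mid O_{<j})$ are bounded by $C$. The functions $\mathbb E_t[\pi\mid O_{\le j}]$ and $\mathbb E_t[\pi^2]$ are $C$-Lipschitz in $t$.

The **score** of a probability is its logarithmic derivative at $t=0$. The score of a report is that of $P_t(O_j\mid O_{<j})$. Its **information** is the second moment of this score under $P_0(\cdot\mid O_{<j})$. The **slope** of the perturbation is the derivative of $\mathbb E_t[\pi]=\mathbb E_t[Y_1]$ at zero. It equals the expectation of $Y_1$ times the score of $O_1$.

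**Proposition B.1.** *Assume Eq. 2. Let the prompts be independent, with $\mathbb E[\bar\pi]=1/2+d$ and average variance tending to $v/4$. Give each prompt a perturbation, with constants independent of $N$ and average slope tending to one. Let $n=O(N)$. Suppose that, along every sequence of $n$ judgments, the informations of their reports sum to at most $4NI$, for a constant $0<I<r/(1+vr)$. Then every sequence of valid procedures satisfies $\mathbb P(\tau\le n)\le e^{-\Omega(B)}$.*

*Proof.* Write $P_t$ for the law obtained by perturbing all prompts independently. If the procedure stops early, continue sampling until it has $n$ judgments. Let $\mathcal G$ be generated by the seed, all reports $O_0$, and the reports of these $n$ judgments. Let $D\in\mathcal G$ be the event that the first model is named within $n$ judgments. By Eq. 6, it suffices to bound $P_0(D)$.

Choose $v'>v$ with $I<r/(1+v'r)$, and define
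$$\varphi(y)=Iy^2-(y-1)_+^2/v',\qquad y\ge0.$$
Since $Iv'<1$, its maximum is $I/(1-Iv')<r$, and it is negative at some $M>1$. Fix $\eta>0$ such that
$$\max_y\varphi(y)/r\le1-3\eta,\qquad\varphi(M)/r\le-3\eta.\tag{7}$$
Put $\varepsilon=N^{-1/2}=o(d)$ and $J=\lceil CMd/\varepsilon\rceil=O(\sqrt B)$. For $0\le j\le J$, set $y_j=Mj/J$ and $t_j=-y_jd$. All estimates below are uniform in $j$.

**Step 1: Bound the likelihood ratios.** Let $\Lambda_j=\log(dP_0/dP_{t_j})$ on $\mathcal G$. The selection rule cancels from this ratio, so $\Lambda_j$ is a sum of $n$ report terms, each bounded by $CMd$.

By Taylor's theorem, the conditional mean of a term is $t_j^2/2$ times its information, plus $O(d^3)$. The conditional means thus sum to at most $(Iy_j^2/r+o(1))B$. Since $nd^2=O(B)$, Azuma–Hoeffding and a union bound show that
$$\mathcal E=\{\Lambda_j\le(Iy_j^2/r+\eta)B\ \text{ for all }j\}$$
has $P_0$-probability $1-e^{-\Omega(B)}$.

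**Step 2: Bound the probability of a nearly tied pool.** Under $P_{t_j}$, the preferences are independent. Their average mean is $1/2-(y_j-1)d+o(d)$, and their average variance is $v/4+o(1)$. Equation 5 gives
$$
P_{t_j}(\bar\pi>1/2-3\varepsilon)\le\exp\Big\{-\frac{(y_j-1)_+^2}{rv'}B+o(B)\Big\}.\tag{8}
$$

**Step 3: Choose a parameter from the data.** Let $h_j=\mathbb E_{t_j}[\bar\pi\mid\mathcal G]$. The likelihood factors over prompts. Given $\mathcal G$, the preferences are therefore independent, each with its conditional law given its own reports. Property 3 then gives $|h_j-h_{j-1}|\le\varepsilon$.

The conditional variance of $\bar\pi$ is at most $1/(4N)$. By Chebyshev's inequality,
$$P_{t_j}(A)\le\tfrac43P_{t_j}\big(A,\ |\bar\pi-h_j|<\varepsilon\big)\qquad\text{for all }A\in\mathcal G.\tag{9}$$
Let $A_j=\{1/2-2\varepsilon\le h_j<1/2-\varepsilon\}$. Because consecutive $h_j$ differ by at most $\varepsilon$, either $h_0<1/2-\varepsilon$, or some $A_j$ occurs, or $h_J\ge1/2-\varepsilon$.

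**Step 4: Bound the three cases.** The first case has probability $e^{-\Omega(B)}$ by Eqs. 6 and 9.

For the second, apply Eq. 9, and then apply validity conditionally on the pool:
$$
P_{t_j}(D\cap A_j)\le\tfrac43P_{t_j}\big(D,\ 1/2-3\varepsilon<\bar\pi<1/2\big)\le\tfrac43\alpha\,P_{t_j}(\bar\pi>1/2-3\varepsilon).
$$
Changing measure on $\mathcal E$ and using Eqs. 7 and 8 gives, for large $N$,
$$P_0(D\cap A_j\cap\mathcal E)\le\tfrac43\exp\{(\varphi(y_j)/r+\eta-1+o(1))B\}\le e^{-\eta B}.$$

For the third, the same calculation without the factor $\alpha$ gives
$$P_0(h_J\ge1/2-\varepsilon,\ \mathcal E)\le\tfrac43\exp\{(\varphi(M)/r+\eta+o(1))B\}\le e^{-\eta B}.$$
Summing these $O(\sqrt B)$ bounds proves the proposition. ∎

### B.2 A perturbation for two preference values

Write $\sigma(\theta)=\sqrt{\theta(1-\theta)}$. Our perturbations assign each prompt a hidden **type**, which has a value $\theta\in[0,1]$ and a speed $\beta\in[0,3/2]$. At parameter $t$, its preference probability is
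$$\theta(t)=\theta e^{t\beta}/z(t),\qquad z(t)=1-\theta+\theta e^{t\beta}.$$
Once a report has disclosed the type, each later report consists of the judgment alone. It has score $\beta(Y-\theta)$ and information $\beta^2\sigma(\theta)^2$.

To check Property 3, call a positive function of $t$ **tame** if the first three derivatives of its logarithm are bounded. Products, ratios and positive linear combinations of tame functions are tame, with bounds that do not depend on the coefficients. In particular, $z(t)$ is tame, and $\theta(t)$ and $1-\theta(t)$ are each tame or identically zero.

For $m\in[1/2,1)$, define
$$k_0=\frac{2m-1}{2(1-m)},\qquad b(\theta)=k_0\Big(1-\frac m\theta\Big).$$
The function $1+b(\theta)$ is concave and $\sigma(m)/\sigma(\theta)$ is convex. At $\theta=m$, both have value $1$ and derivative $k_0/m$. Hence, for $0<\theta\le1$,
$$\{1+b(\theta)\}\sigma(\theta)\le\sigma(m),\qquad b(\theta)\le b(1)=m-\tfrac12.\tag{10}$$

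**Lemma B.1.** *Let $1/2\le m<1$. Let the values $\theta_0<m<\theta_1$ have probabilities $w_0,w_1$ and mean $m$. There are speeds $\beta_0=\min\{1,\sigma(m)/\sigma(\theta_0)\}$ and $\beta_1\in[1,1+b(\theta_1)]$ with*
$$\sum_iw_i\theta_i(\beta_i-1)=0\tag{11}$$
*such that the following holds. If the type probabilities at $t$ are proportional to $w_iz_i(t)$, there is a perturbation in which every report, up to and including the one that discloses the type, has score $Y-m$. Its slope is $\sigma(m)^2$, and every report has information at most $\sigma(m)^2$. Its constants depend only on a positive lower bound for $1-m$.*

*Proof.* **Step 1: Choose the speeds.** If $\theta_0\le1-m$, set $k=0$ and $\beta_0=\beta_1=1$. Otherwise, set $\beta_i=1+k(1-m/\theta_i)$, with $k>0$ chosen so that $\beta_0=\sigma(m)/\sigma(\theta_0)$. Equation 10 at $\theta_0$ gives $k\le k_0$, so $\beta_1\le1+b(\theta_1)$. In both cases,
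$$\beta_i\sigma(\theta_i)\le\sigma(m),\qquad\theta_i(\beta_i-1)=k(\theta_i-m).$$
The second relation proves Eq. 11.

The probability of type $i$ therefore has score $u_i=\beta_i\theta_i-m=(1+k)(\theta_i-m)$. With $\gamma=k/(1+k)$, we obtain
$$\gamma u_i=\theta_i(\beta_i-1).\tag{12}$$

**Step 2: Check that $\gamma$ lies below both values.** Suppose $k>0$, and let $f(\theta)=\sqrt{(1-\theta)/\theta}$. Since $-f'(\theta)=1/(2\theta\sigma(\theta))\ge1$,
$$
\frac{(m-\theta_0)(1+k)(\theta_0-\gamma)}{\theta_0}
=\beta_0(1-\theta_0)-(1-m)
=\sigma(m)\{f(\theta_0)-f(m)\}
\ge\sigma(m)(m-\theta_0).
$$
Using $\theta_0>1-m$ and $1+k\le1/(2(1-m))$, we conclude that
$$\theta_0-\gamma\ge2\sigma(m)(1-m)^2.\tag{13}$$

**Step 3: Define the reports.** Let $\gamma(t)=\gamma e^{(1-m)t}$. While the type $i$ is undisclosed, a report takes one of three forms:

- With probability $\gamma(t)$, it gives $Y=1$ and nothing else.
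- With probability $\theta_i(t)-\gamma(t)$, it gives $Y=1$ and discloses $i$.
- With probability $1-\theta_i(t)$, it gives $Y=0$ and discloses $i$.

For small $t$, each probability is tame or identically zero. This is immediate if $k=0$ and follows from Eq. 13 otherwise. The first form is equally likely under both types, so it leaves the type probabilities unchanged at every $t$. Definition B.1 therefore holds, uniformly in the number of reports.

**Step 4: Compute the scores.** The first form has score $1-m$. The third has score $u_i-\beta_i\theta_i=-m$. By Eq. 12, the second has score
$$
u_i+\frac{\beta_i\theta_i(1-\theta_i)-\gamma(1-m)}{\theta_i-\gamma}
=\frac{\theta_i(\beta_i-m)-\gamma u_i-\gamma(1-m)}{\theta_i-\gamma}=1-m.
$$
The score is thus $Y-m$, and $Y$ has conditional mean $m$. This gives the slope and the information up to disclosure. After disclosure, the information is $\beta_i^2\sigma(\theta_i)^2\le\sigma(m)^2$. ∎

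### B.3 A perturbation that discounts every repeated judgment

The next lemma is the main step. After one judgment, the posterior mean of $\pi$ is $m$ or $1-m$. We need a single choice of speeds that keeps all later information small in both cases.

**Lemma B.2.** *Let $Q$ have at most three atoms, mean $1/2$, and variance $v/4$ with $0<v<1$. Put $m=(1+v)/2$. Then $Q$ has a perturbation with slope $m/2$, in which $O_1$ has information $m^2$ and every later report has information at most $m(1-m)$. Its constants depend only on a positive lower bound for $1-v$.*

*Proof.* We divide the atoms into types with masses $q$, and write $\zeta=\beta-1$. At parameter $t$, the type probabilities are proportional to
$$q\,z(t)^2e^{-t\beta}.\tag{14}$$
This family is invariant under the **reflection** $(\theta,Y,t)\mapsto(1-\theta,1-Y,-t)$.

The moment assumptions give
$$\sum q\theta(\theta-m)=0,\qquad\sum q(1-\theta)(1-\theta-m)=0.\tag{15}$$
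So the largest atom is at least $m$, and the smallest is at most $1-m$. At most one atom lies in $(1-m,m)$.

**Step 1: Choose the types and speeds.** We will arrange that
$$\beta\sigma(\theta)\le\sigma(m)\ \text{ for every type},\qquad\sum q\theta^2\zeta=\sum q(1-\theta)^2\zeta=0.\tag{16}$$
If no atom lies in $(1-m,m)$, use one type per atom, each with speed one.

Otherwise, the atoms have positive masses $q_1,q_2,q_3$, and Eq. 15 gives
$$\theta_1<1-m<\theta_2<m<\theta_3.$$
By Eq. 15, we can divide atom $3$ into types $3'$ and $3''$ with
$$
q_{3'}\theta_3(\theta_3-m)=q_2\theta_2(m-\theta_2),\qquad
q_{3''}\theta_3(\theta_3-m)=q_1\theta_1(m-\theta_1).
$$
Divide atom $1$ into types $1'$ and $1''$ by the reflected equations.

Under weights proportional to $q\theta$, the pair $\{2,3'\}$ has mean $m$. Give it the speeds of Lemma B.1, and do the same for the reflected pair $\{2,1'\}$. Both choices give $\beta_2=\sigma(m)/\sigma(\theta_2)<1$, so they are consistent. With $b_3=b(\theta_3)$ and $b_1=b(1-\theta_1)$, they also give $0\le\zeta_{3'}\le b_3$ and $0\le\zeta_{1'}\le b_1$.

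Two speeds remain. Let $\bar\zeta_i$ be the $q$-weighted average of $\zeta_{i'}$ and $\zeta_{i''}$. Let
$$R=\frac{\theta_1(\theta_3-m)}{\theta_3(m-\theta_1)},$$
and let $\widetilde R$ be the reflected expression. We require
$$\zeta_{3''}=-R\bar\zeta_1,\qquad\zeta_{1''}=-\widetilde R\bar\zeta_3.\tag{17}$$
Observe that
$$Rb_1=b_3\cdot\frac{\theta_1}{1-\theta_1}\cdot\frac{1-m-\theta_1}{m-\theta_1}\le b_3,$$
and likewise $\widetilde Rb_3\le b_1$. The right sides of Eq. 17 thus define a continuous map from the rectangle $\{|\zeta_{1''}|\le b_1,\ |\zeta_{3''}|\le b_3\}$ to itself. Choose a fixed point. By Eq. 10, every type of atoms $1$ and $3$ then has $|\zeta|\le v/2$ and $\beta\sigma(\theta)\le\sigma(m)$.

Since $q_{3''}\theta_3^2R=q_1\theta_1^2$, Eqs. 11 and 17 give
$$\sum_{\{2,3'\}}q\theta^2\zeta=0,\qquad\sum_{\{1',1'',3''\}}q\theta^2\zeta=0.\tag{18}$$
These identities and their reflections prove Eq. 16.

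We also need the sign of $\zeta_{3''}$. Let $g(\theta)=(1-\theta)^2\theta_3^2-\theta^2(1-\theta_3)^2$, which is positive for $\theta<\theta_3$ and zero at $\theta_3$. Equation 16 implies
$$q_1\bar\zeta_1g(\theta_1)+q_2\zeta_2g(\theta_2)=0.$$
As $\zeta_2<0$, we get $\bar\zeta_1>0$, and hence $0<\beta_{3''}\le1$.

**Step 2: The first report.** Let $O_1=Y_1$. By Eq. 14, the joint likelihood ratio of the type and $(Y_1,Y_2)$ is proportional to $e^{t\beta(Y_1+Y_2-1)}$. By Eq. 16,
$$\sum q\beta\theta^2=\sum q\beta(1-\theta)^2=m/2.$$
The normalizing constant therefore has score zero, and the joint score is
$$\beta(Y_1+Y_2-1).\tag{19}$$
The score of an event is the conditional mean of this joint score. So $Y_1=1$ has score $2\sum q\beta\theta^2=m$, and $Y_1=0$ has score $-m$. The information is $m^2$ and the slope is $m/2$.

**Step 3: The second report.** We describe the later reports when $Y_1=1$. When $Y_1=0$, use the reflected construction. We show that $O_2$ has score $Y_2-m$. Since $P_0(Y_2=1\mid Y_1=1)=m$, its information is then $m(1-m)$.

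If no atom lies in $(1-m,m)$, let $O_2$ give $Y_2$ and the type. The claim follows from Eq. 19, because $\beta=1$.

Otherwise, $O_2$ states whether the type lies in $A=\{2,3'\}$ or in $A^c=\{1',1'',3''\}$, and it continues as follows.

*The type lies in $A$.* By Eqs. 18 and 19, the event $\{Y_1=1\}\cap A$ has score $m$. So $A$ has conditional score zero. Given this event, the type probabilities are proportional to $q\theta z(t)$, exactly as in Lemma B.1. We use the reports of that lemma from the second judgment onward. The first of them has score $Y_2-m$, and all have information at most $m(1-m)$.

*The type lies in $A^c$.* If $Y_2=0$, report it and disclose the type. The joint score is zero by Eq. 19, so the conditional score is $-m$. If $Y_2=1$, report it without the type. The joint score is one by Eqs. 18 and 19, so the conditional score is $1-m$.

**Step 4: The third report.** It remains to treat the event that $Y_1=Y_2=1$ and the type lies in $A^c$. This event is impossible if $\theta_1=0$. Otherwise, atom $1$ and type $3''$ have conditional probabilities
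$$
\omega_1=\frac{\theta_1(\theta_3-m)}{m(\theta_3-\theta_1)},\qquad
\omega_3=\frac{\theta_3(m-\theta_1)}{m(\theta_3-\theta_1)},\qquad\text{with }\ \frac{\omega_1}{\omega_3}=R.
$$
Let $O_3$ give $Y_3$ and the type. Its score is $\zeta+\beta(Y_3-\theta)$. Its information is $\mathbb E[\zeta^2]+\mathbb E[\beta^2\sigma(\theta)^2]$, with expectations conditional on this event. Step 1 gives
$$\mathbb E[\zeta^2]\le\frac{v^2}4(\omega_1+\omega_3R^2)=\frac{v^2}4\,\frac{\omega_1}{\omega_3},$$
and, since $\beta_{3''}\le1$,
$$
\mathbb E[\beta^2\sigma(\theta)^2]\le\omega_1\sigma(m)^2+\omega_3\sigma(\theta_3)^2=\sigma(m)^2-\omega_3(\theta_3-m)(\theta_3+m-1).
$$

We show that the subtracted term is at least the bound on $\mathbb E[\zeta^2]$. Put $a=1-m-\theta_1>0$. Then $m-\theta_1=v+a$, $\theta_3+m-1\ge v$ and $m\theta_1\le\theta_3^2$. Hence
$$
\frac{\omega_1}{\omega_3^2(\theta_3-m)(\theta_3+m-1)}
=\frac{m\theta_1}{\theta_3^2}\cdot\frac{1+a/(\theta_3+m-1)}{(v+a)^2}
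\le\frac1{v(v+a)}\le\frac1{v^2}.
$$
The information of $O_3$ is therefore at most $\sigma(m)^2=m(1-m)$.

**Step 5: Later reports and regularity.** After disclosure, Eq. 16 bounds every information by $m(1-m)$. Apart from the reports of Lemma B.1, the type stays hidden for at most two judgments. Every nonzero report probability and conditional type probability is thus a ratio of positive combinations of boundedly many tame factors. This verifies Definition B.1. ∎

### B.4 Completing the proofs

Let $n=\lfloor cN\rfloor$. The probability of $\{\tau\le n\}$ depends on a preference law only through its first $n$ moments. By Carathéodory's theorem, some finitely supported law has the same first $\max\{n,2\}$ moments. We may therefore assume finite support. None of our constants depends on the size of the support.

The laws on a finite set with $j$ prescribed moments form a polytope whose vertices have at most $j+1$ atoms. A finitely supported law is thus a mixture of laws with at most $j+1$ atoms and the same first $j$ moments. In such a mixture, we let $O_0$ name the component and perturb each component separately.

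*Proof of Theorem 3.1(i).* **Step 1: Center the law.** Let $F^+=F(\cdot\mid\pi>1/2)$ and $\delta=d/(\mathbb E_{F^+}[\pi]-1/2)$. Since $d\le\mathbb E_F(\pi-1/2)_+$, we have $\delta\le F(\pi>1/2)$. Moreover,
$$\mathbb E_F(\pi-1/2)_+\ge\tfrac12\mathbb E_F|\pi-1/2|\ge\operatorname{Var}_F(\pi),$$
so $\delta=O(d)$. We can therefore write $F=(1-\delta)F^0+\delta F^+$, where $F^0$ is a probability law with mean $1/2$ and $4\operatorname{Var}_{F^0}(\pi)\to v$.

**Step 2: Perturb the components.** On $F^+$, let $O_0$ disclose $\pi$, and let nothing depend on $t$. Decompose $F^0$ with $j=2$, and apply Lemma B.2 to each component. All components share the same $m$, which tends to $(1+v)/2$.

Rescale $t$ so that the overall slope, $(1-\delta)m/2$, becomes one. The first judgment of a prompt then has information at most $4+o(1)$. Every later judgment has information at most $4(1-v)/(1+v)+o(1)$.

**Step 3: Add the informations.** At most $\min\{n,N\}$ judgments are the first of their prompt. The total information is therefore at most $4N\{I_v(c)+o(1)\}$. Since $c<c^\star$, we have $I_v(c)<r/(1+vr)$, and Proposition B.1 applies. ∎

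*Proof of the lower bound in Theorem 3.3.* Decompose each $F_g$ with $j=1$. Apply Lemma B.1 to its two-atom components, reflecting if the class mean is below $1/2$. For a point mass, use one disclosed type with speed one. Class $g$ then has slope $\sigma_g^2+o(1)$ and information at most $\sigma_g^2+o(1)$ per judgment.

In class $g$, replace $t$ by $t/(\sigma_g\bar\sigma)$. The average slope tends to $\sum_gp_g\sigma_g/\bar\sigma=1$, and every judgment has information at most $1/\bar\sigma^2+o(1)$. The total is at most $4N\{c/(4\bar\sigma^2)+o(1)\}$. Proposition B.1 applies whenever $c<c_{\rm pred}$. ∎

## Appendix C: Analysis of the Examples

### C.1 A lower bound for non-adaptive procedures

**Lemma C.1.** *Assume Eq. 2 and fix $\rho\in(0,1)$. Suppose that each prompt is independently **noisy** with probability $\rho$, meaning that its judgments are Bernoulli$(1/2+d/\rho)$. Every other prompt always returns one judgment, drawn from a fixed law with mean $1/2$. Then no budget $c<\rho r$ is achievable by non-adaptive procedures.*

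*Proof.* Choose $\eta>0$ with $c(1+\eta)^2<\rho r$. The **layout** of a pool records which prompts are noisy and what the others return. Let $\mathbb P'$ keep the law of the layout but give noisy prompts the probability $1/2-\eta d/\rho$. Let $E$ be the set of layouts for which this modified pool has win rate below $1/2$. Since $Nd^2\to\infty$, we have $\mathbb P(E)\to1$.

The first $n=\lfloor cN\rfloor$ requests are independent of the layout. Given $E$, the expected number of them that go to noisy prompts is thus at most $\rho n/\mathbb P(E)$. On the layout, the seed and these $n$ judgments, the KL divergence from $\mathbb P(\cdot\mid E)$ to $\mathbb P'(\cdot\mid E)$ is at most
$$(1+o(1))\,\rho n\,\frac{2(1+\eta)^2d^2}{\rho^2}=\Big(\frac{c(1+\eta)^2}{\rho r}+o(1)\Big)B.$$

Let $D$ be the event that the first model is named within $n$ judgments. Validity gives $\mathbb P'(D\mid E)\le\alpha$. By data processing, the divergence is at least $B\,\mathbb P(D\mid E)-\log2$. Hence $\limsup\mathbb P(D)<1$. The other verdict has vanishing probability by Eq. 6. ∎

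### C.2 Adaptive rules

*Proof of Theorem 3.2.* First, $\psi(s)<\ell+1\le2+\log_2s$. If $\ell\ge3$, then $\ell+1\le2^{\ell-1}\le s$. If $\ell=2$, then $s-\psi(s)=(s-2)^2/s>0$. This proves the inequality for $\psi$.

Use the pools of Lemma C.1 with $r=s/\rho$, and let the constant judgments be $0$ or $1$ with equal probability. Then $v=1-\rho$ and $(1-v)r=s$. The lemma gives the non-adaptive lower bound for every $\rho$.

**Step 1: Construct an unbiased rule.** For a sequence of judgments of one prompt, let $A_j$ be their common sign if the first $j$ agree, and zero otherwise. Its mean is $a_j=\pi^j-(1-\pi)^j$. Summing the identity $a_{j+1}-a_{j+2}=\pi(1-\pi)a_j$, with $a_0=0$, gives
$$2\pi-1=a_K+\pi(1-\pi)\sum_{j=1}^{K-2}a_j\qquad(K\ge2).\tag{20}$$

Draw $K\in\{\ell,\ell+1\}$ at random and take $K$ judgments. If the first two agree, return $A_K$. If they disagree, take $M$ fresh blocks of $K-2$ judgments, and return the average over these blocks of $\frac12\sum_{j=1}^{K-2}A_j$. Disagreement has probability $2\pi(1-\pi)$ and forces $A_K=0$. The rule is therefore unbiased by Eq. 20.

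**Step 2: Bound its variance and cost.** The output is constant when $\pi\in\{0,1\}$. At $\pi=1/2$, each block statistic is centered and bounded by $\ell$. The second moment of the output is then at most $\mathbb E[2^{1-K}]+\ell^2/M$. By continuity in $\pi$,
$$rW\le s\big(\mathbb E[2^{1-K}]+\ell^2/M\big).$$
Only noisy prompts receive extra blocks, so the expected cost is at most $\mathbb E[K]+\rho M\ell$.

**Step 3: Choose the parameters.** Let $f=\mathbb P(K=\ell+1)$. At $f=2-2^\ell/s\in[0,1)$, we have $\mathbb E[K]=\psi(s)$ and $\mathbb E[2^{1-K}]=1/s$. Increase $f$ slightly, keeping $\mathbb E[K]<c$. Next choose $M$ large enough that the bound on $rW$ is below one. Finally, choose $\rho$ small enough that the cost is below $c$. Lemma A.1 completes the proof. ∎

*Proof of Proposition 3.1.* Use the pools of Lemma C.1 in which every prompt that is not noisy always returns a tie. The lemma gives the non-adaptive lower bound.

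For the adaptive rule, fix $p\in(\rho r/2,1]$ and judge the prompt with probability $p$. Return zero if it is not judged or if its first judgment is a tie. Otherwise, take a second judgment and return $1/p$ times the average sign of the judgments that are not ties.

Consider any prompt, with win probability $w$ and loss probability $w'$. If $w+w'=0$, the rule returns zero, as required. Otherwise, given which judgments are ties, each remaining sign has mean $(w-w')/(w+w')$. The first judgment is not a tie with probability $w+w'$. The rule therefore has mean $w-w'=2\pi_x-1$.

On our pools, its expected cost is $p(1+\rho)$ and its limiting variance is $W=\rho/(2p)<1/r$. Apply Lemma A.1 with $p$ close to $\rho r/2$. ∎
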